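# Optimal approximation of rejective sampling inclusion probabilities from a given number of design constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study formulas that approximate the joint inclusion probability of $k\ge2$ units under rejective sampling from their first order inclusion probabilities and $r$ real constants that depend continuously on the design. The expansion of Boistard, Lopuhaä and Ruiz-Gazen uses one constant, Hájek's $d$, and has remainder $O(d^{-2})$. We prove that no formula with one such constant has a worst-case remainder of smaller order. More generally, for fixed $k$, all large $D$ and all $r\ge1$, the best worst-case remainder over designs with $D\le d\le 2D$ is $\min(r/D,D/r)^{r+1}$, up to a factor $C^{r+1}$, where $C$ depends only on $k$. As an application, we give a closed formula with two constants for second order inclusion probabilities, with the optimal remainder $O(d^{-3})$.

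## 1. Introduction

Variance estimation in unequal probability sampling requires joint inclusion probabilities, whereas a survey file usually records only those of order one. For rejective sampling, that is, Poisson sampling conditioned on its size, they can be computed exactly from the parameters of the whole population (Chen, Dempster and Liu, 1994). Users without this information rely on formulas that combine the first order inclusion probabilities of the units concerned with a few constants describing the design.

The best known formula is due to Hájek (1964, 1981). Its only constant is the variance $d$ of the Poisson sample size. Boistard, Lopuhaä and Ruiz-Gazen (2012) extended it to sets $A$ of any fixed size $k\ge 2$ and sharpened its remainder:

$$
\pi_A=\Big(\prod_{i\in A}\pi_i\Big)\Big\{1-d^{-1}\sum_{i,j\in A:\,i<j}(1-\pi_i)(1-\pi_j)+O(d^{-2})\Big\}. \tag{1.1}
$$

The formulas of Hartley and Rao (1962) and Brewer and Donadio (2003), proposed for related designs, have the same structure, with power sums of the $\pi_i$ as constants. Matei and Tillé (2005) compare many of the resulting variance estimators by simulation. Arratia, Goldstein and Langholz (2005) obtain higher order local expansions and correlation bounds under a stability condition. More recently, Ruetz and Schnass (2022) and Cesari and Colomboni (2026) have proved non-asymptotic matrix inequalities for second order inclusion probabilities. These results concern particular approximations, and we know of no earlier lower bound that applies to all formulas.

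This article determines how far (1.1) can be improved. We allow any formula and any $r$ constants that are continuous functions of the design. For fixed $k$ and large $d$, we find the best worst-case remainder for every $r$, up to a factor $C^{r+1}$. Three consequences follow.

- The order $d^{-2}$ in (1.1) cannot be improved by changing the formula or by replacing $d$ with another constant. This remains true when all Poisson parameters stay away from 0 and 1.
- For fixed $r$, the optimal order is $d^{-r-1}$. A continuation of the Edgeworth expansion behind (1.1) brings in two new cumulants for each power of $d^{-1}$, but one new constant is necessary and sufficient.
- A remainder $\varepsilon$ can be reached with $O(\log(1/\varepsilon))$ constants, whatever the population size. This many are needed when $d$ is of order $\log(1/\varepsilon)$.

Measuring approximation by the number of continuous parameters, and bounding it below with the Borsuk–Ulam theorem, are ideas of DeVore, Howard and Micchelli (1989). The main work here is to construct rejective designs that share the $r$ constants and the relevant first order inclusion probabilities exactly, while their joint inclusion probabilities differ. The upper bounds combine interpolation with the saddlepoint method of Daniels (1954).

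Section 2 introduces the notation and states Theorem 1. Section 3 applies it and gives the formula with two constants. The remaining proofs are in Section 4.

## 2. Notations and main result

Consider Poisson sampling from $\{1,\dots,N\}$ with parameters $p_i\in(0,1)$, probability measure $P$, sample $s$ and sample size $K$. Write $q_i=1-p_i$ and $w_i=p_i/q_i$. For a set $B$, put $p_B=\prod_{i\in B}p_i$ and $w_B=\prod_{i\in B}w_i$.

Rejective sampling of size $n$, with $0<n<N$, is the law $P_{RS}=P(\,\cdot\mid K=n)$. It gives a sample $s$ of size $n$ the probability $w_s/e_n$, where $e_j$ is the $j$th elementary symmetric polynomial of the odds $w_i$. The inclusion probabilities are $\pi_B=P_{RS}(B\subset s)$.

Multiplying all odds by a common factor gives another *version* of the same design. The *canonical* version has $\sum_i p_i=n$, and

$$
d=\sum_{i=1}^N p_iq_i
$$

always refers to this version. Let $\mathcal P_{N,n}(D)$ be the set of canonical vectors $p$ with $D\le d\le2D$.

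We fix $k\ge2$. The letters $c,C$ denote positive constants that may change from line to line. They depend only on $k$, as do the constants implied by $O(\cdot)$ and $\asymp$.

An *approximation with $r$ constants* consists, for every $N$ and $n$, of a continuous map $T:\mathcal P_{N,n}(D)\to\mathbb R^r$ and of arbitrary functions $F_A$, indexed by the sets $A$ of size $k$. The best possible remainder is

$$
\mathcal E_k(r,D)=\inf_{T,F}\ \sup_{N,n}\ \sup_{p\in\mathcal P_{N,n}(D)}\ \max_{|A|=k}
\left|\frac{\pi_A}{\prod_{i\in A}\pi_i}-F_A\big(T(p),(\pi_i)_{i\in A}\big)\right|. \tag{2.1}
$$

Thus $N$, $n$, $D$ and the labels may be used freely. Some regularity of $T$ is indispensable, since the digits of one real number could encode all of $p$.

Our formulas are built from a function $g$ on $[0,1]$. For $b\le k$ and $g\in C^k[0,1]$, let

$$
g\langle x_1,\dots,x_b\rangle=\sum_{i=1}^b\frac{x_i^{b-1}g(x_i)}{\prod_{j\ne i}(x_i-x_j)}
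$$

be the divided difference of $x^{b-1}g(x)$, extended by continuity to equal arguments. We call $g$ *$\varepsilon$-accurate* for a design if $g-1$ and its first $k$ derivatives are bounded by $1/4$ in absolute value and if, in some version,

$$
\big|\pi_B/p_B-g\langle q_i:i\in B\rangle\big|\le\varepsilon,\qquad 1\le|B|\le k. \tag{2.2}
$$

The $p_i$ are not available to the formula, but they can be recovered approximately from $g$ and the $\pi_i$.

**Lemma 1.** *Let $g$ be $\varepsilon$-accurate, with $\varepsilon\le1/4$, and let $\hat q_i$ minimize $|(1-q)g(q)-\pi_i|$ over $q\in[0,1]$. Then, for $|A|=k$,*

$$
\frac{\pi_A}{\prod_{i\in A}\pi_i}=\frac{g\langle \hat q_i:i\in A\rangle}{\prod_{i\in A}g(\hat q_i)}+O(\varepsilon). \tag{2.3}
$$

It remains to describe an accurate $g$ with few constants. Put

$$
T_j=\log\big(e_{n+j}\,e_n^{\,j-1}/e_{n+1}^{\,j}\big),\qquad 0\le j\le N-n.
$$

These numbers do not depend on the version, and $T_0=T_1=0$. Note that $N-n\ge d$. Let $\tau$ be the polynomial of degree at most $r+1$ with $\tau(j)=T_j$ for $0\le j\le r+1$, and define

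$$
g(q)=\sum_{h=0}^{2r+1}g_hq^h,\qquad g_h=\sum_{j=0}^h(-1)^j\binom hj \exp\tau(j). \tag{2.4}
$$

This polynomial is determined by the $r$ constants $T_2,\dots,T_{r+1}$.

**Lemma 2.** *There are $c_1,C_1,D_0>0$, depending only on $k$, such that the following holds.*

*(i) If $d\ge D_0$ and $1\le r\le c_1d$, then (2.4) is $(Cr/d)^{r+1}$-accurate.*

*(ii) If $D\ge D_0$ and $r\ge C_1D$, then for all $N,n$ there is a continuous $T:\mathcal P_{N,n}(D)\to\mathbb R^r$ such that $T(p)$ determines a $(CD/r)^{r+1}$-accurate function.*

For the converse, write

$$
\vartheta=\min(r/D,\ D/r).
$$

**Lemma 3.** *For $r\ge1$ and $D\ge1$ there are $N,n$ with the following property. For every continuous $T:\mathcal P_{N,n}(D)\to\mathbb R^r$, there are two designs $p,p'\in\mathcal P_{N,n}(D)$ and a set $A$ of size $k$ such that*

$$
T(p)=T(p'),\qquad \pi_i=\pi_i'\quad(i\in A),\qquad |\pi_A-\pi_A'|\ge(c\vartheta)^{r+1}.
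$$

*If $r\le D$, the designs can be chosen with all $p_i$ and $p_i'$ in $[c,1-c]$.*

Together, these lemmas give the main result.

**Theorem 1.** *For every $k\ge2$ there are $c,C,D_0>0$ such that, for all $D\ge D_0$ and all integers $r\ge1$,*

$$
\Big(c\,\min\Big\{\frac rD,\frac Dr\Big\}\Big)^{r+1}\le \mathcal E_k(r,D)\le\Big(C\,\min\Big\{\frac rD,\frac Dr\Big\}\Big)^{r+1}.
$$

*For $r\le D$, the lower bound remains valid when (2.1) is restricted to designs with all $p_i\in[c,1-c]$.*

*Proof.* Any formula takes the same value on the two designs of Lemma 3. Since $\prod_{i\in A}\pi_i\le1$, its error is at least $|\pi_A-\pi_A'|/2$ for one of them. For $r\le D$, the proof of Lemma 3 evaluates $T$ only on designs with all $p_i\in[c,1-c]$, which gives the last assertion.

For the upper bound, decrease $c_1$ and increase $C_1$ so that the accuracies in Lemma 2 are at most $1/4$. Lemmas 1 and 2 then cover $r\le c_1D$ and $r\ge C_1D$. In the remaining range $\vartheta$ is bounded below, and it suffices to use $\mathcal E_k(r,D)\le\mathcal E_k(1,D)\le1$, which holds for large $D_0$. ∎

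The theorem does not identify the best values of $c$ and $C$, or their dependence on $k$.

## 3. Application: the number of constants and a refinement of Hájek's formula

**Corollary 1.** *Fix $k\ge 2$ and take $D_0$ sufficiently large.*

*(i) For fixed $r\ge1$, the quantity $D^{r+1}\mathcal E_k(r,D)$ is bounded away from zero and infinity for $D\ge D_0$.*

*(ii) For all $r\ge1$, one has $e^{-Cr}\le\sup_{D\ge D_0}\mathcal E_k(r,D)\le e^{-cr}$.*

*Proof.* Part (i) is immediate. The lower bound in (ii) follows with $D=\max(r,D_0)$.

For the upper bound, let $C\ge1$ be the constant of Theorem 1 and take $D_0\ge2C$. If $\vartheta\le1/(2C)$, the remainder is at most $2^{-r}$. Otherwise $D/(2C)<r<2CD$. Using only $\lfloor D/(2C)\rfloor$ of the constants then gives a remainder of at most $2^{-D/(2C)}\le2^{-r/(4C^2)}$. ∎

The case $r=1$ shows that (1.1) has the optimal order. By the last assertion of Theorem 1, it does not help to assume that $N/d$ is bounded, as Boistard, Lopuhaä and Ruiz-Gazen (2012) do in their application. The stability condition of Arratia, Goldstein and Langholz (2005) does not help either.

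For $k=r=2$, the optimal order is attained by a closed formula. Put $v_i=\pi_i(1-\pi_i)$ and $V=\sum_iv_i$. The two constants are

$$
\bar\pi=\frac1V\sum_i v_i\pi_i,\qquad d^*=V-\frac1V\sum_iv_i(\pi_i-\bar\pi)^2 .
$$

**Proposition 1.** *Let $y_{ij}=\pi_i+\pi_j-\bar\pi$. As $d\to\infty$, uniformly over rejective designs and $i\ne j$,*

$$
\pi_i\pi_j-\pi_{ij}=\frac{\pi_i(1-\pi_i)\,\pi_j(1-\pi_j)}{d^*-y_{ij}(1-y_{ij})}\,\big\{1+O(d^{-2})\big\}. \tag{3.1}
$$

Dropping the remainder in (3.1) approximates $\pi_{ij}/(\pi_i\pi_j)$ within $O(d^{-3})$, and is exact for simple random sampling. By Theorem 1, no approximation with two constants has a worst-case remainder of smaller order.

If this approximation is inserted in the Sen–Yates–Grundy variance estimator, the expectation of each nonnegative term is multiplied by $1+O(d^{-2})$. The relative bias of the estimator is therefore $O(d^{-2})$, uniformly in the study variable.

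## 4. Proofs

### 4.1. Proof of Lemma 1

The derivative of $(1-q)g(q)$ is at most $-1/2$, and (2.2) gives $|(1-q_i)g(q_i)-\pi_i|\le\varepsilon$. Hence $\hat q_i$ is unique and $|\hat q_i-q_i|\le4\varepsilon$.

The left side of (2.3) equals $(\pi_A/p_A)/\prod_{i\in A}(\pi_i/p_i)$. By (2.2), it is within $O(\varepsilon)$ of $g\langle q_i:i\in A\rangle/\prod_{i\in A} g(q_i)$. This expression has bounded partial derivatives in the $q_i$, because $g\ge3/4$ and divided differences of order at most $k$ are controlled by the derivatives of the same order. Replacing $q_i$ by $\hat q_i$ therefore changes it by $O(\varepsilon)$. ∎

### 4.2. Fourier representation and a saddlepoint lemma

For any version, let $\Phi(t)=\prod_i(q_i+p_it)$. With $t=e^{\mathrm i\theta}$ and $z=1-1/t$, define

$$
\mathcal L[f]=\frac1{2\pi P(K=n)}\int_{-\pi}^{\pi}f\,\Phi(t)\,t^{-n}\,\mathrm d\theta .
$$

Fourier inversion gives, for $B\subset A$,

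$$
P_{RS}(s\cap A=B)=\mathcal L\Big[\frac{w_Bt^{|B|}}{\prod_{i\in A}(1+w_it)}\Big],
\qquad
\frac{\pi_B}{p_B}=\mathcal L\Big[\prod_{i\in B}\frac1{1-q_iz}\Big]. \tag{4.1}
$$

The denominators cancel against factors of $\Phi$. For distinct $q_i$, partial fractions yield the following identity, which is classical for pairs:

$$
\frac{\pi_B}{p_B}=\sum_{i\in B}\frac{q_i^{|B|-1}\,\pi_i/p_i}{\prod_{j\in B\setminus\{i\}}(q_i-q_j)}. \tag{4.2}
$$

We shall use the bound

$$
|q_i+p_ie^{\mathrm i\theta}|^2=1-4p_iq_i\sin^2(\theta/2)\le \exp\{-4p_iq_i\sin^2(\theta/2)\}. \tag{4.3}
$$

We also use Hermite's remainder formula. If $f$ is analytic on a closed disc whose interior contains $x,z_1,\dots,z_L$, and $\tilde f$ is its interpolating polynomial at the $z_h$, counted with multiplicity, then

$$
f(x)-\tilde f(x)=\frac1{2\pi\mathrm i}\oint\frac{f(y)}{y-x}\prod_{h=1}^L\frac{x-z_h}{y-z_h}\,\mathrm dy. \tag{4.4}
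$$

**Lemma 4.** *For the canonical version and sufficiently large $d$, there is a function $\ell$, analytic on $|y|\le cd$, such that*

$$
\log\big\{\sqrt{2\pi d}\,P(K=n+j)\big\}=\ell(j)+O(e^{-cd})
$$

*for all integers $|j|\le cd$. Moreover $|\ell(y)|\le1+C|y|^2/d$, $\ell'(0)=O(d^{-1})$ and $\ell''(0)=-d^{-1}+O(d^{-2})$.*

*Proof.* Let $\psi(u)=\sum_i\log(q_i+p_ie^u)-nu$. Then $\psi(0)=\psi'(0)=0$ and

$$
\psi''(u)=\sum_i\frac{p_iq_ie^u}{(q_i+p_ie^u)^2}=d\{1+O(|u|)\}.
$$

Choose an absolute constant $u_0>0$ such that $|\psi''(u)-d|\le d/10$ for complex $|u|\le2u_0$. For real $|u|\le2u_0$, apply (4.3) to the version with odds $e^uw_i$, whose sample size has variance $\psi''(u)$. This gives

$$
|\Phi(e^{u+\mathrm i\theta})|\,e^{-nu}\le\exp\{\psi(u)-cd\theta^2\},\qquad|\theta|\le\pi. \tag{4.5}
$$

For $|y|\le u_0d/2$, the map $u\mapsto u-(\psi'(u)-y)/d$ is a contraction of the disc $|u|\le u_0$. Its fixed point $u=u(y)$ solves $\psi'(u)=y$. It is analytic in $y$, real for real $y$, and satisfies $|u|\le2|y|/d$. Put

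$$
I(y)=\sqrt{\frac d{2\pi}}\int_{-u_0}^{u_0}\exp\{\psi(u+\mathrm i\theta)-\psi(u)-\mathrm i\theta y\}\,\mathrm d\theta .
$$

The exponent differs from $-d\theta^2/2$ by at most $d\theta^2/20$. Hence

$$
|I(y)-1|\le(0.9^{-1/2}-1)+O(e^{-cd})\le1/2.
$$

Cauchy's formula on the circle of radius $e^{u}$, with $u=u(j)$, and (4.5) give

$$
\sqrt{2\pi d}\,P(K=n+j)=e^{\psi(u)-ju}\{I(j)+O(e^{-cd})\}.
$$

Take $\ell(y)=\psi(u(y))-yu(y)+\log I(y)$. The derivative of $\psi(u(y))-yu(y)$ is $-u(y)$, with $u(0)=0$ and $u'(0)=1/d$. Also $|\log I|\le1$, so Cauchy's estimates give the remaining assertions. ∎

### 4.3. Proof of Lemma 2(i)

Multiply the canonical odds by $e^u=e_n/e_{n+1}$. By Lemma 4, $u=O(d^{-1})$. In the new version, $K$ has variance $\psi''(u)=d+O(1)$. The probability $P(K=n)$ has been multiplied by $e^{-\psi(u)}$, so it is still at least $cd^{-1/2}$. Moreover,

$$
\mathcal L[t^{-j}]=P(K=n+j)/P(K=n)=\exp T_j .
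$$

By (4.3), $\exp T_j\le C$ and, for $h\ge1$ and $0\le|B|\le k$,

$$
\Big|\mathcal L\Big[\frac{z^h}{\prod_{i\in B}(1-q_iz)}\Big]\Big|\le C\sqrt d\int_{\mathbb R}|\theta|^he^{-cd\theta^2}\mathrm d\theta\le(Ch/d)^{h/2}. \tag{4.6}
$$

Put

$$
\nu_h=\mathcal L[z^h]=\sum_{j=0}^h(-1)^j\binom hj\exp T_j.
$$

Let $H_h(B)\le2^{h+k}$ be the coefficient of $z^h$ in $\prod_{i\in B}(1-q_iz)^{-1}$. The remainder of this series after the term $z^{2r+1}$ has the form $z^{2r+2}\Pi(z)/\prod_{i\in B}(1-q_iz)$, where $\Pi$ has degree less than $k$ and coefficients at most $C^r$ in absolute value. By (4.1) and (4.6),

$$
\Big|\frac{\pi_B}{p_B}-\sum_{h=0}^{2r+1}\nu_hH_h(B)\Big|\le(Cr/d)^{r+1}. \tag{4.7}
$$

Next we compare $\nu_h$ with $g_h$. Up to an affine function of $j$, which interpolation reproduces exactly, $T_j$ equals $\ell(j)+O(e^{-cd})$. Let $0\le j\le2r+1$ and take $c_1$ small. By (4.4) on the circle $|y|=cd$, interpolating $\ell$ at $0,\dots,r+1$ causes an error of at most $Cd\,(Cr/d)^{r+2}$ at $j$.

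By Lagrange's formula, the errors $O(e^{-cd})$ are amplified by at most $(4r+2)^{r+1}/(r+1)!\le C^{r+1}$. Since $e^{-cd}\le\{(r+1)/(cd)\}^{r+1}$, we obtain $|\tau(j)-T_j|\le(Cr/d)^{r+1}$. Consequently,

$$
|g_h-\nu_h|\le(Cr/d)^{r+1},\qquad h\le2r+1. \tag{4.8}
$$

As $g\langle q_i:i\in B\rangle=\sum_hg_hH_h(B)$, condition (2.2) follows from (4.7) and (4.8).

Finally $g_0=1$. By (4.6) and (4.8), $g-1$ and its first $k$ derivatives are bounded by

$$
\sum_{h=1}^{2r+1}h^k\big\{(Cc_1)^{h/2}+(Cc_1)^{r+1}\big\},
$$

which is at most $1/4$ for small $c_1$. ∎

### 4.4. Proof of Lemma 2(ii)

We use the canonical version and allow the larger range $D/2\le d\le3D$. Let $P_j=P(K=n+j)/P(K=n)$, and define the polynomials

$$
f_-(x)=(1+x)\sum_{j\ge0}(-x)^jP_{-j-1},\qquad f_+(x)=(1+x)\sum_{j\ge0}(-x)^jP_j .
$$

The ratio $\pi_i/p_i$ is the coefficient of $t^n$ in $t\Phi(t)/(q_i+p_it)$, divided by $P(K=n)$. Expanding $1/(q_i+p_it)$ at zero and at infinity gives

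$$
\pi_i/p_i=f_-(w_i)=f_+(1/w_i).
$$

We shall interpolate $f_-$ for small odds and $f_+$ for large odds.

**Two bounds on $f_\pm$.** Bennett's bound states that $\mathbb E\,e^{uX}\le\exp\{\operatorname{Var}(X)(e^u-1-u)\}$ for a centred variable $X\le1$ and $u\ge0$. It gives $\mathbb E_P\,y^{\pm(K-n)}\le e^{dy}$ for $y\ge1$. Thus, for large $d$,

$$
|f_\pm(x)|\le e^{2d|x|},\qquad x\in\mathbb C,\ |x|\ge1. \tag{4.9}
$$

Now fix a small $\alpha\in(0,1)$ and let $0\le x\le1+\alpha$. Then $f_-(x)-1$ and $f_+(x)-1$ are the integrals of

$$
\frac{t-1}{1+xt}\qquad\text{and}\qquad\frac{x(t-1)}{t+x}
$$

against $\Phi(t)t^{-n-1}\mathrm dt/\{2\pi\mathrm i\,P(K=n)\}$. The contours are $t=e^{\mathrm i\theta-\alpha\theta^2}$ and $t=e^{\mathrm i\theta+\alpha\theta^2}$ respectively, with $|\theta|\le\pi$. The first leaves $-1/x$ outside, and the second encloses $-x$.

On these contours, the two fractions and their first $k$ derivatives in $x$ are $O(|\theta|)$. Also $|\Phi(t)t^{-n}|\le e^{-cd\theta^2}$ for small $\alpha$, by (4.5) and $\psi(u)\le du^2$. Hence

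$$
\|f_\pm-1\|_{C^k[0,1+\alpha]}=O(d^{-1/2}). \tag{4.10}
$$

**The constants.** Order the odds as $w_{(1)}\ge\dots\ge w_{(N)}$, with $w_{(j)}=\infty$ for $j<1$ and $w_{(j)}=0$ for $j>N$. If $n_1$ of the odds exceed 2, then

$$
|n-n_1|\le\sum_{w_i\le2}p_i+\sum_{w_i>2}q_i\le3d\le9D,\qquad \sum_{w_i\le2}w_i\le9d .
$$

Let $L=\lfloor r/2\rfloor$ and take the nodes

$$
z_h=\min\{2,\,w_{(n-\lceil9D\rceil+h)}\},\qquad1\le h\le L.
$$

Their sum is at most $C_2D$ for an absolute constant $C_2$. Put $\rho=C_2D/L$, and take $C_1$ so large that $\rho\le1/4$ and $L\ge6D$. Since $z_L\le\rho$, every $w_i\in(\rho,2]$ is a node.

Let $g_-$ be the polynomial of degree less than $L$ that interpolates $f_-$ at these nodes. Define $g_+$ from $f_+$ in the same way, with $1/w_i$ and $N-n$ in place of $w_i$ and $n$. The $2L\le r$ coefficients of $g_-$ and $g_+$ are continuous in $p$, and they form $T(p)$.

By (4.9) and (4.4) on the circle $|y|=L/D$,

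$$
|f_-(x)-g_-(x)|\le(CD/L)^L\prod_{h=1}^L|x-z_h|,\qquad |x|\le3.
$$

The same holds for $f_+$ with its own nodes. The inequality of arithmetic and geometric means now gives, for complex $x$,

$$
|f_\pm(x)-g_\pm(x)|\le\begin{cases}(CD/L)^{L},&|x|\le3,\\ (CD/L)^{2L},&|x|\le2\rho.\end{cases} \tag{4.11}
$$

Fix a smooth function $\chi$ equal to 1 on $[0,1/(1+\alpha)]$ and to 0 on $[1+\alpha,\infty)$, and set

$$
g(q)=\chi(w)g_-(w)+\{1-\chi(w)\}g_+(1/w),\qquad w=(1-q)/q .
$$

For large $D_0$ and $C_1$, (4.10), (4.11) and Cauchy's estimates bound $g-1$ and its first $k$ derivatives by $1/4$. Furthermore, $g(q_i)=\pi_i/p_i$ whenever $\rho<w_i<1/\rho$.

**Accuracy.** Suppose first that the $q_i$ are distinct, and subtract $g\langle q_i:i\in B\rangle$ from (4.2). Only the terms with $w_i\le\rho$ or $1/w_i\le\rho$ remain. Up to a common sign in each group, they are the residues of

$$
\frac{f_-(x)-g_-(x)}{(1+x)\prod_{j\in B}(p_j-q_jx)}\quad\text{at }x=w_i,
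\qquad
\frac{x^{|B|-1}\{f_+(x)-g_+(x)\}}{(1+x)\prod_{j\in B}(p_jx-q_j)}\quad\text{at }x=1/w_i.
$$

Integrate each function over a circle about 0 whose radius lies in $(\rho,2\rho)$, at distance at least $\rho/(2k+2)$ from the zeros of its denominator. Zeros in $(\rho,2\rho)$ contribute nothing, since they are nodes. Each factor of the denominator has modulus at least $c\rho$ on the circle.

By (4.11), the total is at most $C\rho^{-k}(CD/L)^{2L}$. This is at most $(CD/r)^{r+1}$, because $2L\ge r-1$ and $(r/D)^{k+2}\le C^r$. Thus (2.2) holds for distinct $q_i$, and it extends to all of $\mathcal P_{N,n}(D)$ by continuity. ∎

### 4.5. Proof of Lemma 3

The population will consist of a small block of test units and a background. We perturb the background so that its sample size distribution changes near the centre, and show that the test units detect this change.

Put $m=r+2$, $a=\lceil m/2\rceil$ and $L=a+k$. We use a small parameter $\kappa>0$, depending only on $k$. Until the last display of the proof, $c$ and $C$ do not depend on $\kappa$. Powers of $m$ are absorbed in $C^m$.

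**Step 1: the reference design.** For $0<\beta\le1/4$, a *block* consists of $2L$ units with odds

$$
\omega_h=\beta(1+h/L),\qquad \omega_{L+h}=1/\omega_h,\qquad 1\le h\le L.
$$

Its Poisson sample size has mean $L$ and variance $v(\beta)\asymp m\beta$. Let $M\ge1$ be the least integer with $(M+1)v(1/4)\ge3D/2$, and choose $\beta$ so that $(M+1)v(\beta)=3D/2$.

The reference design has $M+1$ blocks, with $N=2L(M+1)$ and $n=N/2$. We have $mM\beta\asymp D$, and either $M=1$ or $\beta\ge c$. It follows that

$$
\beta/M\ge c\vartheta,\qquad\beta\ge c/m,\qquad\text{and}\quad\beta\ge c\ \text{ if }r\le D. \tag{4.12}
$$

The centred sample size of a block has generating function

$$
Q(t)=\prod_{h=1}^L\frac{(1+\omega_ht)(1+\omega_h/t)}{(1+\omega_h)^2}.
$$

Within each half of a block, $|\log\omega_h-\log\omega_j|\ge|h-j|/(2L)$, and the two halves are separated by a factor of at least 4. We also note that

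$$
\prod_{j\le L,\ j\ne h}\frac{|h-j|}L=\frac{(h-1)!\,(L-h)!}{L^{L-1}}\ge C^{-m},\qquad 1\le h\le L. \tag{4.13}
$$

**Step 2: a family of designs.** For $\xi\in[-1,1]^{m+1}$, let

$$
\delta(t)=\epsilon\,t^{-a}\sum_{h=0}^m\xi_h\{\sqrt M(t-1)\}^h=\sum_{|j|\le a}\delta_jt^j,
\qquad \epsilon=\kappa^m\beta^aM^{-m/2}.
$$

Then $\sum_j|\delta_j|\le2^{m+1}\kappa^m\beta^a$.

Put $\eta=1/(100L)$. At the points $t=-e^{\pm\eta}/\omega_h$, $1\le h\le2L$, we have $|\delta(t)|\le(C\kappa)^m$, whereas $|Q(t)|\ge C^{-m}$ by (4.13). So for small $\kappa$, the polynomial $t^L\{Q(t)+\delta(t)\}$ changes sign on each of $2L$ disjoint intervals.

This polynomial has degree $2L$ and a positive constant term. It is therefore a positive multiple of $\prod_{h\le2L}(1+\tilde\omega_ht)$, where $|\log(\tilde\omega_h/\omega_h)|\le\eta$. The $\tilde\omega_h$ depend continuously on $\xi$.

Give $M$ of the blocks the odds $\tilde\omega_h$. Give the remaining *test block* $\mathcal B=\{1,\dots,2L\}$ the odds

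$$
w_i=\omega_i\exp(\kappa^m\zeta_i),\qquad\zeta_1=0,\quad(\zeta_2,\dots,\zeta_{2L})\in[-1,1]^{2L-1}.
$$

For small $\kappa$, all odds are within a factor $e^{\eta}$ of the reference odds, which are canonical. The canonical odds of the new design are then within a factor $e^{2\eta}$ of the reference odds. Hence $D\le d\le2D$, and all $p_i$ lie in $[c,1-c]$ if $r\le D$.

Let $b_j\ge0$ be the coefficient of $t^j$ in $(Q+\delta)^M$. For $B\subset\mathcal B$,

$$
P_{RS}(s\cap\mathcal B=B)=\frac{w_B\,b_{L-|B|}}Z,\qquad Z=\sum_{B\subset\mathcal B}w_B\,b_{L-|B|}. \tag{4.14}
$$

**Step 3: the two designs.** The Borsuk–Ulam theorem states that a continuous map from the boundary of $[-1,1]^{j+1}$ to $\mathbb R^{j}$ takes the same value at two opposite points.

The vector $(\zeta,\xi)$ has $2L+m$ free coordinates. The continuous function $(T,\pi_1,\dots,\pi_{2L},Z)$ of this vector has $2L+m-1$ coordinates. So there is a point with $\max(\|\zeta\|_\infty,\|\xi\|_\infty)=1$ such that

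$$
T(p)=T(p'),\qquad\pi_i=\pi_i'\quad(i\in\mathcal B),\qquad Z=Z',
$$

where primes refer to the design given by $(-\zeta,-\xi)$. It remains to bound from below

$$
\Delta=\max\{|\pi_A-\pi_A'|:A\subset\mathcal B,\ |A|=k\}.
$$

**Step 4: the backgrounds differ.** Let $t=e^{\mathrm i\theta}$ with $|\theta|\le\pi$, and put $y=\sqrt M\,\theta$. On this circle $Q$ is real, with $9^{-L}\le Q\le1$. For $J\in\{M-1,M\}$, (4.3) gives

$$
Q^J\le C^me^{-cmy^2},\qquad\text{and}\qquad Q^J\ge C^{-m}\ \text{ if }|y|\le1. \tag{4.15}
$$

The first inequality uses $\beta\ge c$ when $M\ge2$, and $|y|\le\pi$ when $M=1$.

We have $|\delta|\le\epsilon(1+|y|)^m$ and

$$
M|\delta|/Q\le9^L\kappa^mM\,(M^{-1/2}+|t-1|)^m\le(C\kappa)^m(1+y^2).
$$

Thus, for $|u|\le1$ and small $\kappa$,

$$
|(Q+u\delta)^J-Q^J|\le Q^J\big(e^{M|\delta|/Q}-1\big)\le(C\kappa)^me^{-cmy^2}. \tag{4.16}
$$

Fourier inversion now gives $b_0\ge C^{-m}M^{-1/2}$ and $b_j\le C^mM^{-1/2}$ for all $j$. Let $H=\{L+1,\dots,2L\}$. Since $\sum_Bw_B\le C^mw_H$, we obtain

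$$
w_B/Z\ge C^{-m}\beta^{|B\triangle H|}\sqrt M,\qquad B\subset\mathcal B. \tag{4.17}
$$

Any pattern of inclusions and exclusions on at most $k+1$ test units extends to a set $B$ with $|B|=L$ and $|B\triangle H|\le2k+2$. By (4.12), (4.14) and (4.17), every such pattern has probability at least $C^{-m}$. This holds in both designs.

Suppose now that $\|\xi\|_\infty=1$. Then

$$
\int_0^1|\delta|^2\,\mathrm dy\ge C^{-m}\epsilon^2. \tag{4.18}
$$

Indeed, for $y,y'\in[0,1]$, the points $z(y)=\sqrt M(e^{\mathrm iy/\sqrt M}-1)$ satisfy $|z(y)|\le1$ and $|z(y)-z(y')|\ge|y-y'|/2$. Apply Lagrange's formula to $\sum_h\xi_hz^h$ at the points $z(y_j)$, where $y_j=y_0+j/(m+1)$ and $0\le j\le m$. It gives

$$
\epsilon\le C^m\sum_{j=0}^m\big|\delta(e^{\mathrm iy_j/\sqrt M})\big|.
$$

Averaging over $y_0\in[0,1/(m+1)]$ and applying the Cauchy–Schwarz inequality proves (4.18).

By Parseval's identity,

$$
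\begin{aligned}
\sum_{|j|\le a}\delta_j(b_j-b_j')
&=\frac1{2\pi}\int_{-\pi}^{\pi}\bar\delta\,\{(Q+\delta)^M-(Q-\delta)^M\}\,\mathrm d\theta\\
&=\frac M{2\pi}\int_{-\pi}^{\pi}|\delta|^2\int_{-1}^1(Q+u\delta)^{M-1}\,\mathrm du\,\mathrm d\theta .
\end{aligned}
$$

With $Q^{M-1}$ in place of $(Q+u\delta)^{M-1}$, the integrand is nonnegative. By (4.15) and (4.18), the last expression is then at least $C^{-m}\epsilon^2\sqrt M$.

The replacement changes it by at most $(C\kappa)^m\epsilon^2\sqrt M$. This follows from (4.16) and $\int(1+|y|)^{2m}e^{-cmy^2}\mathrm dy\le C^m$. Taking $\kappa$ small and dividing by $\sum_j|\delta_j|$, we find

$$
\max_{|j|\le a}|b_j-b_j'|\ge C^{-m}\kappa^m\beta^aM^{1/2-m}\qquad\text{if }\|\xi\|_\infty=1. \tag{4.19}
$$

**Step 5: $\Delta$ controls the test odds.** Put $x_i=1/w_i$ for $i\in\mathcal B$. These numbers, and the distances between them, lie between $C^{-m}$ and $C^m$. Also $x_1'=x_1$ and $|x_i'-x_i|\le(C\kappa)^m$.

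Let $A^+\subset\mathcal B$ have $k+1$ elements. The probability that $j$ is the only element of $A^+$ missing from $s$ equals $\gamma x_j$, where $\gamma$ does not depend on $j$. By Step 4, $\gamma\ge C^{-m}$. Thus $\pi_{A^+\setminus\{j\}}=\pi_{A^+}+\gamma x_j$, and choosing $A^+\supset\{1,2,i\}$ gives

$$
\frac{x_i-x_1}{x_2-x_1}=\frac{\pi_{A^+\setminus\{i\}}-\pi_{A^+\setminus\{1\}}}{\pi_{A^+\setminus\{2\}}-\pi_{A^+\setminus\{1\}}}.
$$

These ratios differ by at most $C^m\Delta$ between the two designs. With $\lambda=(x_2'-x_1')/(x_2-x_1)$ and $\mu=x_1(1/\lambda-1)$, it follows that

$$
x_i'/\lambda=x_i+\mu+O(C^m\Delta),\qquad|\lambda-1|+|\mu|\le(C\kappa)^m. \tag{4.20}
$$

To control $\mu$, fix $A\subset\mathcal B$ of size $k$. For $0\le h\le k-1$, partial fractions give

$$
\sum_{i\in A}\frac{x_i^{k-1-h}}{\prod_{j\in A\setminus\{i\}}(x_i-x_j)}\,\frac t{t+x_i}=\frac{(-1)^ht^{k-h}}{\prod_{i\in A}(t+x_i)}.
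$$

Applying $\mathcal L$ and (4.1), we get

$$
\sum_{i\in A}\frac{x_i^{k-1-h}\,\pi_i}{\prod_{j\in A\setminus\{i\}}(x_i-x_j)}=(-1)^h\gamma_h, \tag{4.21}
$$

where $\gamma_h=w_B\,P_{RS}(s\cap A=A\setminus B)$ for any $B\subset A$ of size $h$. In particular, $\gamma_0=\pi_A$ and $C^{-m}\le\gamma_h\le C^m$.

For $h=0$ and fixed $\pi_i$, the left side of (4.21) is homogeneous of degree zero in $x$. For small $\kappa$, its partial derivatives are at most $C^m$ in absolute value on the segment from $x'/\lambda$ to $(x_i+\mu)_i$. Apply (4.21) to the second design, and use $\pi_i'=\pi_i$ and (4.20):

$$
\begin{aligned}
\pi_A'&=\sum_{i\in A}\frac{(x_i+\mu)^{k-1}\pi_i}{\prod_{j\in A\setminus\{i\}}(x_i-x_j)}+O(C^m\Delta)\\
&=\pi_A+\sum_{h=1}^{k-1}\binom{k-1}h(-\mu)^h\gamma_h+O(C^m\Delta).
\end{aligned}
$$

For small $\kappa$, the last sum has absolute value at least $|\mu|\gamma_1/2$. So $|\mu|\le C^m\Delta$, and hence $|\lambda-1|\le C^m\Delta$. Returning to (4.20), we obtain

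$$
2\kappa^m\|\zeta\|_\infty=\max_{i\in\mathcal B}|\log(w_i/w_i')|\le C^m\Delta. \tag{4.22}
$$

If $\|\zeta\|_\infty=1$, this proves the lemma, since $\vartheta\le1$. We may therefore assume that $\|\xi\|_\infty=1$.

**Step 6: $\Delta$ controls the background.** Let $E_h$ be the elementary symmetric polynomials of the test odds, and $E_h^{(i)}$ those with unit $i$ omitted. By (4.14),

$$
\pi_i=\sum_{h=1}^{2L}w_iE_{h-1}^{(i)}\,b_{L-h}/Z .
$$

In the corresponding formula for $\pi_i'$, replacing $w'$ by $w$ multiplies each nonnegative term by $1+O(C^m\Delta)$, by (4.22). Put $u_h=(b_{L-h}-b_{L-h}')/Z$. Since $\pi_i=\pi_i'$ and $Z=Z'$,

$$
R_i:=w_i\sum_{h=1}^{2L}E_{h-1}^{(i)}u_h=O(C^m\Delta).
$$

To invert this system, use Lagrange's identity

$$
X^{2L-h}=\sum_{i\in\mathcal B}(-w_i)^{2L-h}\prod_{j\in\mathcal B\setminus\{i\}}\frac{X+w_j}{w_j-w_i},\qquad 1\le h\le 2L.
$$

Applying the linear functional that sends each $X^{2L-h}$ to $u_h$ gives

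$$
u_h=\sum_{i\in\mathcal B}\frac{(-w_i)^{2L-h}R_i}{w_i\prod_{j\ne i}(w_j-w_i)}.
$$

Now $E_hw_i^{2L-h}\le\prod_{j\in\mathcal B}(w_i+w_j)$. With (4.13), this yields

$$
E_h|u_h|\le2\sum_{i\in\mathcal B}|R_i|\prod_{j\ne i}\frac{w_i+w_j}{|w_i-w_j|}\le C^m\Delta .
$$

Take $h=L-j$, where $j$ attains the maximum in (4.19). By (4.17), $E_h/Z\ge C^{-m}\beta^a\sqrt M$. Finally, use $2a\le m+1$ and (4.12), and absorb $\kappa$ in the constant:

$$
\Delta\ge C^{-m}\kappa^m\beta^{2a}M^{1-m}\ge C^{-m}\kappa^m\beta^2(\beta/M)^{r+1}\ge(c\vartheta)^{r+1}.
$$

This proves the lemma. ∎

### 4.6. Proof of Proposition 1

We use the version of Section 4.3, in which $\nu_1=0$. By Lemma 4 and Cauchy's estimates, for $0\le j\le5$,

$$
T_j=-a_2\binom j2+a_3\binom j3+O(d^{-3}),\qquad a_2=d^{-1}+O(d^{-2}),\quad a_3=O(d^{-2}).
$$

Exponentiate and take differences. With $\alpha=-\nu_2$, we obtain

$$
\alpha=d^{-1}+O(d^{-2}),\qquad\nu_3=O(d^{-2}),\qquad\nu_4=3\alpha^2+O(d^{-3}),\qquad\nu_5=O(d^{-3}).
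$$

Let $\lambda_i=\mathcal L[z/(1-q_iz)]$. By (4.6), $\lambda_i=-\alpha q_i+O(d^{-2})$. By (4.1), $\pi_i=p_i(1+q_i\lambda_i)$ and $1-\pi_i=q_i(1-p_i\lambda_i)$. Hence

$$
v_i=p_iq_i\{1+\alpha(q_i-2q_i^2)+O(d^{-2})\},\qquad V=d+O(1).
$$

In the same way,

$$
\begin{aligned}
\frac{\pi_i\pi_j-\pi_{ij}}{p_iq_ip_jq_j}
&=\lambda_i\lambda_j-\mathcal L\Big[\frac{z^2}{(1-q_iz)(1-q_jz)}\Big]\\
&=\alpha-\nu_3(q_i+q_j)-\alpha^2(3q_i^2+2q_iq_j+3q_j^2)+O(d^{-3}).
\end{aligned}
$$

Therefore $G_{ij}=v_iv_j/(\pi_i\pi_j-\pi_{ij})$ satisfies

$$
G_{ij}=\alpha^{-1}+(1+\nu_3/\alpha^2)(q_i+q_j)+(q_i+q_j)^2+O(d^{-1}).
$$

Since $q_i+q_j=2-\bar\pi-y_{ij}+O(d^{-1})$, this can be written as

$$
G_{ij}=G_0+G_1(y_{ij}-\bar\pi)-y_{ij}(1-y_{ij})+O(d^{-1}), \tag{4.23}
$$

where $G_0=d+O(1)$ and $G_1=O(1)$ do not depend on $i,j$.

The sample size is fixed, so $\sum_{j\ne i}v_j/G_{ij}=1$. With weights $v_j/V$, the average of $y_{ij}$ over $j$ is $\pi_i$, and that of $y_{ij}(1-y_{ij})$ is $v_i-(V-d^*)$. Expanding $1/G_{ij}$ around $1/G_0$ thus gives

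$$
G_0=d^*-G_1(\pi_i-\bar\pi)+O(d^{-1})\qquad\text{for every }i.
$$

Averaging over $i$ with weights $v_i/V$ yields $G_0=d^*+O(d^{-1})$. It follows that $G_1(\pi_i-\bar\pi)=O(d^{-1})$ for every $i$. As $y_{ij}-\bar\pi=(\pi_i-\bar\pi)+(\pi_j-\bar\pi)$, relation (4.23) becomes

$$
G_{ij}=d^*-y_{ij}(1-y_{ij})+O(d^{-1}),
$$

which is (3.1). ∎

## References

Arratia, R., Goldstein, L. and Langholz, B. (2005). Local central limit theorems, the high-order correlations of rejective sampling and logistic likelihood asymptotics. *Ann. Statist.* **33**, 871–914.

Boistard, H., Lopuhaä, H. P. and Ruiz-Gazen, A. (2012). Approximation of rejective sampling inclusion probabilities and application to high order correlations. *Electron. J. Stat.* **6**, 1967–1983.

Brewer, K. R. W. and Donadio, M. E. (2003). The high entropy variance of the Horvitz–Thompson estimator. *Survey Methodology* **29**, 189–196.

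Cesari, T. and Colomboni, R. (2026). Sharp normalized covariance bounds and constant-stretch correlated sampling on the hypersimplex. arXiv:2607.13990.

Chen, X.-H., Dempster, A. P. and Liu, J. S. (1994). Weighted finite population sampling to maximize entropy. *Biometrika* **81**, 457–469.

Daniels, H. E. (1954). Saddlepoint approximations in statistics. *Ann. Math. Statist.* **25**, 631–650.

DeVore, R. A., Howard, R. and Micchelli, C. (1989). Optimal nonlinear approximation. *Manuscripta Math.* **63**, 469–478.

Hájek, J. (1964). Asymptotic theory of rejective sampling with varying probabilities from a finite population. *Ann. Math. Statist.* **35**, 1491–1523.

Hájek, J. (1981). *Sampling from a Finite Population.* Marcel Dekker, New York.

Hartley, H. O. and Rao, J. N. K. (1962). Sampling with unequal probabilities and without replacement. *Ann. Math. Statist.* **33**, 350–374.

Matei, A. and Tillé, Y. (2005). Evaluation of variance approximations and estimators in maximum entropy sampling with unequal probability and fixed sample size. *J. Official Statistics* **21**, 543–570.

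Ruetz, S. and Schnass, K. (2022). Bounds for matrices of inclusion probabilities in rejective sampling. arXiv:2212.09391.
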